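# How Heavy Can Token Tails Be? A Sharp Threshold for the Mean Output of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-token limit of attention is defined only for tokens with exponential moments. The mean of the attention outputs can converge without such moments, because large outputs cancel. We determine how much cancellation is possible in dimension $d$, and find that the critical tail is $\exp(-\|x\|^{4/(d+3)})$. Our first result bounds the size of the largest token by the fluctuations of the mean output, at every temperature and with no symmetry or regularity assumption. It shows that no tail heavier than the critical one allows mean-square convergence. It also shows that hardmax attention converges at best logarithmically for every unbounded token distribution. Our second result shows that elliptical distributions attain these bounds. For the density $e^{-\|x\|^\alpha}$, the error has exact order $(\ln n)^{1/\alpha-(d+3)/4}$ under hardmax, and also under ordinary softmax when $\alpha<1$. For arbitrary elliptical distributions, we give a necessary and sufficient condition for hardmax convergence. Sub-Gaussianity is neither necessary nor sufficient.

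## 1 Introduction

Bohbot, Letrouit, Peyré and Vialard (2025) define token sample complexity as the speed at which attention on $n$ i.i.d. tokens approaches its infinite-token limit. In one of their results, the attention map has no limit at all. For hardmax attention on one-dimensional Gaussian tokens, each output is the sample maximum or minimum, so each output diverges. Yet the mean output tends to zero, at rate $1/\sqrt{\ln n}$. They attribute this cancellation to Gaussian symmetry. From a counterexample with polynomial tails, they conclude that sub-Gaussian tails are necessary.

We ask how far the cancellation can go. *Among all token distributions in dimension $d$, what are the heaviest tails for which the mean output converges, and what is the best rate for a given tail?* The question also makes sense for softmax at a fixed temperature, since the limiting attention map does not exist when the tails are heavier than exponential.

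The answer is governed by the exponent
$$\alpha_d:=\frac4{d+3}.$$
For example, take $d=9$ and the density proportional to $e^{-\sqrt{\|x\|}}$. The outputs of ordinary softmax attention grow like $(\ln n)^2$, while their mean tends to zero like $1/\ln n$. No distribution with such heavy tails does better.

Our contributions are as follows.

- In Section 4, we prove a lower bound for general token distributions (Theorem 4.1). If the mean output has bounded variance, then $\mathbb Ee^{c\|X\|^{\alpha_d}}<\infty$ for some $c>0$. Under hardmax, a rate $(\ln n)^{-\theta}$ with $\theta>(d+3)/4$ forces bounded support.
- In Section 5, we show that both exponents are optimal. Theorem 5.1 characterizes the elliptical distributions whose hardmax mean converges. Theorem 5.3 gives the rate for stretched-exponential tokens and, for $d\ge2$, locates the transition at $\alpha_d$ at every temperature.

## 2 Background and related work

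**Token sample complexity.** Bohbot et al. (2025) and Boursier and Boyer (2025) bound the finite-context error of one layer for sub-Gaussian tokens. Cole et al. (2026) treat compositions of layers for sub-Gaussian tokens, and Chen et al. (2026) treat deep models with compactly supported tokens. These bounds compare attention with its mean-field limit, so they do not apply when that limit is undefined.

**Random polytopes.** With uniformly distributed query directions, the average hardmax output is the Steiner point of the convex hull of the tokens (Schneider, 2014). Hulls of rotation-invariant samples were studied by Carnal (1970) and Eddy and Gale (1981). Variances of intrinsic volumes are known for Gaussian samples (Calka and Yukich, 2015; Bárány and Thäle, 2017) and generalized Gamma samples (Grote, 2018). For hardmax with $\alpha\ge1$, the order in Theorem 5.3 is the one suggested by their results on the mean width. What is new here is the lower bound for arbitrary distributions, the threshold $\alpha_d$, the exact criterion, and the treatment of finite temperatures.

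**Borrowed tools.** We use the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975), and the exchangeability argument of Efron (1965). Following Reitzner (2003), we obtain upper bounds from the Efron–Stein inequality. Our criterion is Gnedenko's (1943) condition for the stability of maxima, applied to a power of a token coordinate.

**Relation to Yang (2026).** Yang finds the sharp worst-case exponent for Gaussian tokens at a fixed horizon and also studies growing horizons. Near hardmax, with score rank $r$ and values independent of the scores, the pooled squared error has order $(\ln n)^{-(r-1)/2}$. For values equal to the keys, exact asymptotics are obtained in rank one. The keys are Gaussian throughout that work, whereas their distribution is the object we vary.

## 3 Mathematical preliminaries

The tokens $X,X_1,X_2,\dots$ are i.i.d. with law $\nu$ on $\mathbb R^d$. Throughout, $\nu$ is centered and has a finite, invertible covariance matrix. The matrix $A=K^\top Q$ is invertible. We take $V=\mathrm{Id}$, since an injective value matrix only changes constants.

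**Definition 3.1 (Mean attention output).** For an inverse temperature $\lambda\in(0,\infty)$, set
$$p_j(x)=\frac{e^{\lambda\langle Ax,X_j\rangle}}{\sum_{l\le n}e^{\lambda\langle Ax,X_l\rangle}},\qquad f_n(x)=\sum_{j\le n}p_j(x)X_j,\qquad \bar f_n=\frac1n\sum_{i\le n}f_n(X_i).$$
Hardmax attention is the limit $\lambda=\infty$, in which tied maximizers share the weight equally. We use the convention $1/\infty=0$ and write
$$\sigma_n^2=\mathbb E\|\bar f_n-\mathbb E\bar f_n\|^2,\qquad R_n=\max_{j\le n}\|X_j\|.$$

A lower bound on $\sigma_n$ bounds the root-mean-square error around any deterministic limit. If $\nu$ is symmetric, then $\mathbb E\bar f_n=0$.

We use two properties of attention. First, if $p_j^-$ are the weights computed from $X_1,\dots,X_{n-1}$, then
$$p_j(x)=(1-p_n(x))\,p_j^-(x),\qquad j<n.\tag{1}$$
Second, $f_n(x)=\nabla L_n(Ax)$, where
$$L_n(t)=\frac1\lambda\ln\sum_{j\le n}e^{\lambda\langle t,X_j\rangle}.$$
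For hardmax, $L_n(t)=\max_j\langle t,X_j\rangle$, and the gradient formula holds in almost every direction.

**Definition 3.2 (Elliptical tokens).** We call $\nu$ elliptical if $X=\Sigma^{1/2}Z$, where $\Sigma\succ0$ and $Z$ is rotation invariant and almost surely nonzero. We write $\xi$ for the first coordinate of $Z$.

## 4 A lower bound for general token distributions

### 4.1 Fluctuations control the tails

Define
$$\kappa=\min_{\|v\|=1}\mathbb E\frac{\langle AX,v\rangle_+}{1+\|AX\|},\qquad \bar\sigma_n=\frac1{\sqrt n}\sum_{m=1}^n\Big(\frac{\sigma_m}{\sqrt m}+\frac{4\|R_m\|_{L^2}}m\Big).$$
We have $0<\kappa\le1$, because $AX$ is centered and nondegenerate. Up to a bounded factor, $\bar\sigma_n$ is a weighted average of $\sigma_1,\dots,\sigma_n$ plus a remainder. The remainder tends to zero, since finite variance gives $\mathbb ER_m^2=o(m)$.

**Theorem 4.1 (Fluctuations control the largest token).** There is a constant $C=C(d,\kappa)$ such that, for all $\lambda\in(0,\infty]$ and all integers $N\ge1$,
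$$\mathbb ER_{2^N}\le C\left[\frac N\lambda+\Big(\sum_{k=0}^{N-1}\bar\sigma_{2^k+1}^{\,\alpha_d}\Big)^{1/\alpha_d}\right].$$

For $\alpha>0$, write
$$r_n=r_n(\alpha):=(\ln n)^{\frac1\alpha-\frac{d+3}4}.$$

**Corollary 4.2 (Tails forced by a convergence rate).**

1. If $\sup_n\sigma_n<\infty$, then $\mathbb Ee^{c\|X\|^{\alpha_d}}<\infty$ for some $c>0$.
2. Suppose $\lambda=\infty$ or $\alpha<1$. If $\sigma_n=O(r_n)$, then $\mathbb Ee^{c\|X\|^\alpha}<\infty$ for some $c>0$. If $\sigma_n=o(r_n)$, this holds for every $c>0$.
3. If $\lambda=\infty$ and $\sigma_n=O((\ln n)^{-\theta})$ for some $\theta>(d+3)/4$, then $\nu$ has bounded support.

By the last statement, no unbounded distribution has a polynomial hardmax rate. The logarithmic slowdown found by Bohbot et al. is therefore unavoidable for unbounded tokens.

**Remark 4.3 (Heads of lower dimension).** The proof uses the tokens only through their queries and keys. If $Q,K\in\mathbb R^{d'\times d}$ have rank $d'$ and $\ker V\subset\ker K$, both results hold with $KX$ in place of $X$ and $d'$ in place of $d$. The constants then also depend on $Q,K,V$.

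### 4.2 Sketch of proof of Theorem 4.1

For a function $\Psi$, let
$$\mu_n(\Psi)=\mathbb E\sum_{j\le n}p_j(X_1)\Psi(X_j).$$
Thus $\mu_n$ is the law of the token that a typical query attends to. The main observation is that this law cannot move outward quickly unless the mean output fluctuates.

**Proposition 4.4 (Drift inequality).** Let $\Psi$ be convex and Lipschitz, with a measurable subgradient $\psi$. For all $n\ge2$ and $\lambda\in(0,\infty]$,
$$\mu_n(\Psi)-\mu_{n-1}(\Psi)\le2\|\psi\|_{L^2(\nu)}\Big(\frac{\sigma_n}{\sqrt n}+\frac{4\|R_n\|_{L^2}}n\Big).$$

**Step 1: Choice of $\Psi$.** Take the convex hull of an independent context and enlarge it by $\varepsilon$ times its radius. Let $\Psi$ be the distance to this set. A new token falls outside it with probability $O(\varepsilon^{-(d-1)/2}/n)$, whatever $\nu$ is. This bounds $\|\psi\|_{L^2(\nu)}$.

**Step 2: Doubling the context.** When the context doubles, a normalized average of $L_n$ then grows by at most a constant times $1/\lambda+\varepsilon\,\mathbb ER_n+\varepsilon^{-(d-1)/4}\bar\sigma_{n+1}$.

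**Step 3: Optimizing over $\varepsilon$.** That average dominates a multiple of $\mathbb ER_n$. Summing over doublings and balancing the last two terms gives the exponent $\alpha_d$. Full proofs are in Appendices B.1–B.3.

## 5 Convergence for elliptical tokens

### 5.1 Hardmax regime

**Theorem 5.1 (Exact criterion for cancellation).** Let $\nu$ be elliptical with unbounded support, and let $\lambda=\infty$. Then $\mathbb E\|\bar f_n\|^2\to0$ if and only if
$$\lim_{s\to\infty}\frac{\mathbb P(|\xi|^{\alpha_d}>s+\delta)}{\mathbb P(|\xi|^{\alpha_d}>s)}=0\qquad\text{for every }\delta>0.\tag{2}$$

The radial distribution is arbitrary. The criterion involves neither $A$ nor $\Sigma$, so elliptical anisotropy does not destroy the cancellation.

**Remark 5.2 (Role of sub-Gaussianity).** Sub-Gaussianity is not sufficient. Let $\|Z\|=2^j$ with probability proportional to $e^{-4^j}$, for $j\ge1$. This law is sub-Gaussian. Both $\mathbb P(\xi>\frac34 2^j)$ and $\mathbb P(\xi>\frac122^j)$ are comparable to $\mathbb P(\|Z\|\ge2^j)$, so (2) fails. The next theorem shows that sub-Gaussianity is not necessary either, even for $d=1$.

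### 5.2 Stretched-exponential tokens

**Theorem 5.3 (Sharp rate and threshold).** Let $\nu$ be elliptical, where $Z$ has density proportional to $e^{-\|z\|^\alpha}$ for some $\alpha>0$.

1. For every $\lambda_0>0$ there is a constant $C$ such that $\sigma_n\le Cr_n$ for all $n\ge2$ and all $\lambda\in[\lambda_0,\infty]$.
2. Fix $\lambda$, and suppose $\lambda=\infty$ or $\alpha<1$. Then $\sigma_n\ge cr_n$ for some $c>0$ and all large $n$.

In particular, for $d\ge2$ and every $\lambda\in(0,\infty]$,
$$\mathbb E\|\bar f_n\|^2\to0\quad\Longleftrightarrow\quad\alpha>\frac4{d+3}.$$

For $d=1$ and $\alpha=2$, this recovers the order $1/\sqrt{\ln n}$ of Bohbot et al. The theorem also shows that all the exponents in Corollary 4.2 are optimal. For the third statement of the corollary, let $\alpha\to\infty$.

**Remark 5.4 (Individual outputs diverge).** The entropy of the weights is at most $\ln n$, so
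$$\langle Ax,f_n(x)\rangle\ge\max_j\langle Ax,X_j\rangle-\frac{\ln n}\lambda.$$
For $\alpha<1$ and fixed $x\neq0$, the norm of $f_n(x)$ is therefore of order $(\ln n)^{1/\alpha}$ in probability. In the range $\alpha_d<\alpha<1$, the mean converges although the attention map diverges at every nonzero query.

### 5.3 Sketch of proof of Theorems 5.1 and 5.3

**Step 1: Averaging over queries.** We replace $\bar f_n$ by $\int f_n\,d\nu$. Since $f_n$ is a gradient, integration by parts turns this into an average of $L_n$. This identity is the source of the cancellation.

**Step 2: Influence of one token.** Suppose the largest coordinate in the context has size $b$ and fluctuates on scale $a$. A token that exceeds this level by $a$ changes $L_n$ by about $a$, on a spherical cap of measure $(a/b)^{(d-1)/2}$.

**Step 3: Summing the influences.** About $(b/a)^{(d-1)/2}$ tokens matter, which gives the variance $a^{(d+3)/2}b^{-(d-1)/2}$. It vanishes exactly when $a=o(b^{1-\alpha_d})$. Full proofs are in Appendices B.4–B.6.

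## 6 Conclusion

In dimension $d\ge2$, the mean output of attention converges for some distributions whose limiting attention map does not exist. The critical tail exponent is $4/(d+3)$, and elliptical distributions attain it. Our necessary conditions concern mean-square convergence, and we have not shown that convergence in probability imposes the same tails. The limit law at $\alpha=\alpha_d$ and the case of values that do not determine the keys are also left open.

## Appendix A. Tools from probability and convex geometry

Let $\omega$ be the uniform probability measure on the unit sphere, and set $\gamma=(d+3)/2$. The constants $c,C>0$ may change between lines and never depend on $n$.

**Theorem A.1 (Variance bounds).** Let $Y$ be a square-integrable, vector-valued, symmetric function of $X_1,\dots,X_n$. Let $Y'$ be a function of $X_1,\dots,X_{n-1}$. Then
$$n\,\mathbb E\big\|\mathbb E[Y\mid X_n]-\mathbb EY\big\|^2\le\mathbb E\|Y-\mathbb EY\|^2\le n\,\mathbb E\|Y-Y'\|^2.$$

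The first bound is Bessel's inequality. The second is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate.

**Theorem A.2 (Gnedenko, 1943).** Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. and unbounded above. There are constants $y_n$ with $\max_{j\le n}\zeta_j-y_n\to0$ in probability if and only if, for every $\delta>0$, $\mathbb P(\zeta>s+\delta)/\mathbb P(\zeta>s)\to0$ as $s\to\infty$.

**Lemma A.3 (Few points stand out from the hull).** Consider finitely many points $x_j$ of norm at most $R$, and let $0<\varepsilon\le1$. At most $C_d\,\varepsilon^{-(d-1)/2}$ of them lie at distance greater than $\varepsilon R$ from the convex hull of the others.

*Proof.* For each such point there is a unit vector $u_j$ with $\langle u_j,x_j-x_i\rangle>\varepsilon R$ for all $i\ne j$. Choose $s_j\ge R$ so that $z_j=x_j+s_ju_j$ has norm $2R$. For two such points,
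$$\|z_i-z_j\|^2\ge2\langle x_i-x_j,\,s_iu_i-s_ju_j\rangle\ge4\varepsilon R^2.$$
The points $z_j/(2R)$ are thus $\sqrt\varepsilon$-separated on the unit sphere, which gives the bound. ∎

**Lemma A.4 (Spherical caps).** For $r>0$ and $M\in\mathbb R$, let $G(r,M)=\int(ru_1-M)_+\,d\omega(u)$. Then
$$G(r,M)^2\le C_d\,r^{-(d-1)/2}\int(ru_1-M)_+^\gamma\,d\omega(u).$$

*Proof.* Recall that $\omega(u_1>1-\varepsilon)\asymp\varepsilon^{(d-1)/2}$ for $0<\varepsilon\le1$. Both sides vanish if $M\ge r$.

If $0<M<r$, put $\varepsilon=1-M/r$. The left side is at most $Cr^2\varepsilon^{d+1}$. Restricting to $u_1>1-\varepsilon/2$ shows that the integral is at least $cr^\gamma\varepsilon^{d+1}$, and $\gamma-(d-1)/2=2$.

If $M\le0$, the left side is at most $(r-M)^2$. Restricting to $u_1>1/2$ shows that the integral is at least $c(r-M)^\gamma$, and $r-M\ge r$. ∎

**Lemma A.5 (One term against a sum).** If $e_0,\dots,e_n$ are i.i.d. and positive, then
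$$\mathbb E\min\Big\{1,\frac{e_0}{e_1+\dots+e_n}\Big\}\le\frac2{n+1}.$$

*Proof.* The minimum is at most $2e_0/(e_0+\dots+e_n)$, whose mean is $2/(n+1)$ by exchangeability. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 4.4

Write $\|\psi\|=\|\psi\|_{L^2(\nu)}$ and $D=\bar f_n-\frac{n-1}n\bar f_{n-1}$. By (1),
$$D=\frac1nf_n(X_n)+\frac1n\sum_{i<n}p_n(X_i)\big(X_n-f_{n-1}(X_i)\big).$$
Convexity gives $\langle\psi(X_n),X_n-X_j\rangle\ge\Psi(X_n)-\Psi(X_j)$. Multiply by $p_n(X_i)p_j^-(X_i)$, sum over $j<n$, and use (1):
$$p_n(X_i)\big\langle\psi(X_n),X_n-f_{n-1}(X_i)\big\rangle\ge\sum_{j\le n}p_j(X_i)\Psi(X_j)-\sum_{j<n}p_j^-(X_i)\Psi(X_j).$$
For each $i<n$, the right side has mean $\mu_n(\Psi)-\mu_{n-1}(\Psi)$. Since $\|f_n\|\le R_n$,
$$\frac{n-1}n\big(\mu_n(\Psi)-\mu_{n-1}(\Psi)\big)\le\mathbb E\langle\psi(X_n),D\rangle+\frac{\|\psi\|\,\|R_n\|_{L^2}}n.\tag{3}$$

Let $\psi_0=\psi-\mathbb E\psi(X)$. The vector $\bar f_{n-1}$ is independent of $X_n$, and $\bar f_n$ is symmetric in the tokens. Hence
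$$\mathbb E\langle\psi_0(X_n),D\rangle=\mathbb E\Big\langle\frac1n\sum_{j\le n}\psi_0(X_j),\ \bar f_n-\mathbb E\bar f_n\Big\rangle\le\frac{\|\psi\|\,\sigma_n}{\sqrt n}.$$

Finally, the numbers $w_j=\frac1n\sum_{i\le n}p_j(X_i)$ sum to one, so $\mathbb E[R_nw_n]=\mathbb ER_n/n$ by exchangeability. As $\|D\|\le R_n(1/n+2w_n)$, we obtain $\langle\mathbb E\psi(X),\mathbb ED\rangle\le3\|\psi\|\,\mathbb ER_n/n$. Insert both bounds in (3) and use $n/(n-1)\le2$. ∎

### B.2 Proof of Theorem 4.1

**Step 1: Choice of $\Psi$.** Fix $n\ge1$ and $0<\varepsilon\le1$. Let $X_1',\dots,X_n'$ be an independent context, with largest norm $R_n'$. Let $\mathcal K$ be the closed $\varepsilon R_n'$-neighborhood of its convex hull, and put $\delta=\mathbb P(X\notin\mathcal K)$.

Among the $n+1$ points $X,X_1',\dots,X_n'$, at most one changes the largest norm when it is removed. Exchangeability and Lemma A.3 therefore give
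$$(n+1)\delta\le1+C_d\,\varepsilon^{-(d-1)/2}.$$

Let $\Psi=\operatorname{dist}(\cdot,\mathcal K)$. It has a subgradient $\psi$ that vanishes on $\mathcal K$ and has norm one elsewhere, so $\mathbb E\|\psi\|_{L^2(\nu)}\le\sqrt\delta$. Also $\Psi(X)\le\|X-X_1'\|\mathbf 1_{X\notin\mathcal K}$, so $\mathbb E\mu_1(\Psi)\le2\|R_1\|_{L^2}\sqrt\delta$. Apply Proposition 4.4 conditionally on $\mathcal K$, and sum over the context lengths $2,\dots,n+1$:
$$\mathbb E\mu_{n+1}(\Psi)\le2\sqrt{(n+1)\delta}\;\bar\sigma_{n+1}\le C_d\,\varepsilon^{-(d-1)/4}\,\bar\sigma_{n+1}.\tag{4}$$

**Step 2: Doubling the context.** Let $X_0$ be one more independent token, and set
$$t=AX_0,\qquad F_n=\mathbb E\frac{L_n(t)}{1+\|t\|}.$$
We claim that
$$F_{2n}-F_n\le\frac{\ln4}\lambda+\varepsilon\,\mathbb ER_n+C_d\,\varepsilon^{-(d-1)/4}\,\bar\sigma_{n+1}.\tag{5}$$

Let $p_0,\dots,p_n$ be the weights of the query $X_0$ in the context $X_0,\dots,X_n$. Define
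$$J=\sum_{j=0}^np_j\Big(\langle t,X_j\rangle-\max_i\langle t,X_i'\rangle\Big)_+\le\|t\|\Big(\varepsilon R_n'+\sum_{j=0}^np_j\Psi(X_j)\Big).$$
By (4), $\mathbb E[J/(1+\|t\|)]$ is at most the sum of the last two terms in (5). If $\lambda=\infty$, adding $X_1,\dots,X_n$ to the primed context raises the largest score by at most $J$. This proves (5) for hardmax.

If $\lambda<\infty$, put
$$e_j=e^{\lambda\langle t,X_j\rangle},\quad S=\sum_{j=0}^ne_j,\quad S'=\sum_{i=1}^ne^{\lambda\langle t,X_i'\rangle},\quad T=\sum_{j=0}^n\min\{1,e_j/S'\}.$$
Jensen's inequality gives
$$\lambda J\ge-\sum_jp_j\ln\min\{1,S'/e_j\}\ge-\ln\sum_jp_j\min\{1,S'/e_j\}=\ln\frac S{TS'}.$$
Since $J\ge0$, it follows that
$$\frac1\lambda\ln\Big(1+\frac S{S'}\Big)\le J+\frac{\ln(1+T)}\lambda.$$
The left side bounds the increase of the log-partition function when $X_1,\dots,X_n$ are added to the primed context. Lemma A.5, applied conditionally on $t$ to the terms $j\ge1$, gives $\mathbb ET\le3$. Hence $\mathbb E\ln(1+T)\le\ln4$, and (5) follows.

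**Step 3: Optimizing over $\varepsilon$.** For $n\ge2$, let $X_*$ be a token farthest from $X_1$ among $X_2,\dots,X_n$. Then
$$L_n(t)\ge\langle t,X_1\rangle+\langle t,X_*-X_1\rangle_+.$$
The token $X_1$ is centered and $t$ is independent of $X_1,\dots,X_n$. The definition of $\kappa$ and Jensen's inequality in $X_1$ give
$$F_n\ge\kappa\,\mathbb E\max_{2\le j\le n}\|X_j-X_1\|\ge\kappa\,\mathbb ER_{n-1}\ge\frac\kappa2\,\mathbb ER_n.\tag{6}$$

Write $v_k=\bar\sigma_{2^k+1}$ and $U=\sum_{k<N}v_k^{\alpha_d}$. Apply (5) with $n=2^k$ and $\varepsilon=\kappa v_k^{\alpha_d}/(4U)$, and sum over $0\le k<N$. Since $F_1=0$ and $1-\alpha_d(d-1)/4=\alpha_d$,
$$\frac\kappa2\,\mathbb ER_{2^N}\le F_{2^N}\le\frac{N\ln4}\lambda+\frac\kappa4\,\mathbb ER_{2^N}+C\,U^{(d-1)/4}\,U.$$
Rearranging proves the theorem. ∎

### B.3 Proof of Corollary 4.2

Markov's inequality gives $\mathbb P(R_n\le2\mathbb ER_n)\ge1/2$. By independence,
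$$\mathbb P(\|X\|>2\,\mathbb ER_n)\le1/n.\tag{7}$$
Thus $\mathbb ER_{2^N}=O(N^{1/\alpha})$ implies $\mathbb Ee^{c\|X\|^\alpha}<\infty$ for some $c>0$. With $o(N^{1/\alpha})$, the same holds for every $c$.

Since $\|R_m\|_{L^2}\le\sqrt m\,\|R_1\|_{L^2}$, the sequence $\bar\sigma_n$ is bounded whenever $\sigma_n$ is. Theorem 4.1 then gives $\mathbb ER_{2^N}=O(N^{1/\alpha_d})$, which proves statement 1.

Under the hypothesis of statement 2 or 3, the same argument shows that $\mathbb ER_{2^N}$ grows at most polynomially in $N$. By (7), $X$ has all moments. Hence $\|R_m\|_{L^2}=O(m^{1/4})$, and the remainder in $\bar\sigma_n$ is $O(n^{-1/4})$. For every real $s$,
$$\frac1{\sqrt n}\sum_{m=2}^n\frac{(\ln m)^s}{\sqrt m}\sim2(\ln n)^s,$$
so $\bar\sigma_n$ satisfies the same $O$ or $o$ bound as $\sigma_n$.

In statement 2, the terms of the sum in Theorem 4.1 are $O(k^{\alpha_d/\alpha-1})$, respectively $o(k^{\alpha_d/\alpha-1})$, and $N/\lambda=o(N^{1/\alpha})$. So $\mathbb ER_{2^N}$ is $O(N^{1/\alpha})$, respectively $o(N^{1/\alpha})$. In statement 3, the series converges because $\theta\alpha_d>1$. Then $\sup_n\mathbb ER_n<\infty$, and (7) gives bounded support. ∎

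### B.4 Technical lemmas for elliptical tokens

Replacing $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$, we may assume $X=Z$. This changes $\sigma_n$ by a bounded factor. Let $\bar F(z)=\mathbb P(\xi>z)$, and let $M_n$ be the maximum of $n$ independent copies of $\xi$. Set
$$s_n=\int f_n\,d\nu.$$
By symmetry, $\mathbb Es_n=\mathbb E\bar f_n=0$.

**Lemma B.1 (Averaging over queries).** For all $n\ge3$, $z>0$ and $\lambda\in(0,\infty]$,
$$\mathbb E\|\bar f_n-s_n\|^2\le\frac{C\,\mathbb ER_n^2}n+C\|R_n\|_{L^4}^2\Big(\mathbb P(\|X\|>z)+\frac1{n\bar F(z)}\Big)^{1/2}.$$

*Proof.* Let $g$ be the attention map of $X_3,\dots,X_n$. Put $Y_i=f_n(X_i)-s_n$ and $Y_i'=g(X_i)-\int g\,d\nu$. These vectors have norm at most $2R_n$, so
$$\mathbb E\|\bar f_n-s_n\|^2\le\frac{4\,\mathbb ER_n^2}n+|\mathbb E\langle Y_1,Y_2\rangle|.$$
Given $X_3,\dots,X_n$, the vectors $Y_1',Y_2'$ are independent and centered. Hence $|\mathbb E\langle Y_1,Y_2\rangle|\le4\,\mathbb E[R_n\|Y_1-Y_1'\|]$.

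By (1), $\|f_n(x)-g(x)\|\le2R_n(p_1(x)+p_2(x))$. Exchangeability bounds both $\mathbb E[R_n^2p_2(X_1)]$ and $\mathbb E[R_n^2\int p_j\,d\nu]$ by $\mathbb ER_n^2/(n-1)$. The only remaining term is
$$\mathbb E[R_n^2p_1(X_1)]\le\|R_n\|_{L^4}^2\big(\mathbb Ep_1(X_1)\big)^{1/2}.$$

Suppose $\|X_1\|\le z$. Every token whose component along $AX_1$ exceeds $z$ receives at least the weight of $X_1$. Given $X_1$, the number $B$ of these tokens is binomial with parameters $n-1$ and $\bar F(z)$. So $\mathbb E[p_1(X_1)\mid X_1]\le\mathbb E(1+B)^{-1}\le1/(n\bar F(z))$. ∎

For $t\neq0$, write $u=t/\|t\|$, $\rho=\lambda\|t\|$ and $\ell_n(t)=L_n(t)/\|t\|$. The law of $\ell_n(t)$ does not depend on $u$.

**Lemma B.2 (Integration by parts).** In the setting of Theorem 5.1 or 5.3,
$$AA^\top s_n=\int u\,\ell_n(t)\,\pi(dt).$$
Here $\pi$ does not depend on $n$ or $\lambda$. It has an even density that is continuous and positive away from $0$. Moreover $\pi\le C\pi'$, where $\pi'$ is a rotation-invariant probability measure with $\int\|t\|^{-1}d\pi'<\infty$.

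*Proof.* Let $q$ be the probability density proportional to $e^{-\|x\|^\alpha}$. In Theorem 5.3 it is the density of $\nu$. In Theorem 5.1, $f_n(x)$ depends only on $x/\|x\|$, so we may replace $\nu$ by $q$ with $\alpha=2$ in the integral defining $s_n$. In both cases,
$$A^\top s_n=\int\nabla_x[L_n(Ax)]\,q(x)\,dx=\int\alpha\|x\|^{\alpha-2}x\,L_n(Ax)\,q(x)\,dx.$$
Multiply by $A$, and let $\pi$ be the image of $\alpha\|x\|^{\alpha-2}\|Ax\|^2q(x)\,dx$ under $t=Ax$. Its density is at most $C\|t\|^\alpha e^{-c\|t\|^\alpha}$. Normalizing this bound defines $\pi'$. ∎

Let $\varphi_\rho(y)=\rho^{-1}\ln(1+e^{\rho y})$ and $\varphi_\infty(y)=y_+$. The increment caused by the last token is
$$\Delta(t):=\ell_n(t)-\ell_{n-1}(t)=\varphi_\rho\big(\langle u,X_n\rangle-\ell_{n-1}(t)\big)\ge0.$$
Theorem A.1 and Lemma B.2 give
$$\mathbb E\|s_n\|^2\le Cn\,\mathbb E\Big(\int\Delta\,d\pi'\Big)^2.\tag{8}$$

**Lemma B.3 (Decoupling two queries).** Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. Put $\Lambda_t=\ell_m(t)+\chi/\rho$, where $\chi$ is an independent standard logistic variable. For every rotation-invariant Borel set $\mathcal T$,
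$$\mathbb E\Big[\Big(\int_{\mathcal T}\Delta\,d\pi'\Big)^2\,\Big|\,X_n=x\Big]\le\int_{\mathcal T}\mathbb E\big[G(\|x\|,\Lambda_t)^2\big]\,\pi'(dt).$$

*Proof.* Write the square as a double integral of $\Delta(t)\Delta(t')$. Removing tokens decreases $\ell_{n-1}$, so it increases each factor. Keep one block of $m$ tokens in the first factor and a disjoint block in the second. The two factors are now independent.

Since $\varphi_\rho(y)=\mathbb E(y-\chi/\rho)_+$, the left side is at most
$$\Big(\int_{\mathcal T}\mathbb E\big(\langle u,x\rangle-\Lambda_t\big)_+\,\pi'(dt)\Big)^2.$$
The law of $\Lambda_t$ depends only on $\|t\|$. Integrating over the direction $u$ first therefore replaces the integrand by $\mathbb EG(\|x\|,\Lambda_t)$. Jensen's inequality finishes the proof. ∎

### B.5 Proof of Theorem 5.1

Let $\zeta=\xi_+^{\alpha_d}$. By symmetry, (2) is the condition of Theorem A.2 for $\zeta$.

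**Necessity.** Suppose $\sigma_n\to0$, so that $\bar\sigma_n\to0$. Put $W_n=\mathbb EM_n$, which tends to infinity. By rotation invariance, $F_n$ is a fixed positive multiple of $W_n$. By (6), $\mathbb ER_n\le CW_n$.

Fix $\eta>0$ and apply (5) with $\varepsilon=\eta W_n^{-\alpha_d}$, for large $n$:
$$W_{2n}-W_n\le C\big(\eta+\eta^{-(d-1)/4}\bar\sigma_{n+1}\big)W_n^{1-\alpha_d}.$$
Since $\eta$ is arbitrary, $W_{2n}-W_n=o(W_n^{1-\alpha_d})$. For an independent copy $M_n'$, we have $\mathbb E|M_n-W_n|\le\mathbb E|M_n-M_n'|=2(W_{2n}-W_n)$. As $\alpha_d\le1$,
$$\mathbb E\big|(M_n)_+^{\alpha_d}-W_n^{\alpha_d}\big|\le W_n^{\alpha_d-1}\,\mathbb E|M_n-W_n|\longrightarrow0.$$
Theorem A.2 now gives (2).

**Sufficiency, Step 1: Convergence of $s_n$.** Assume (2). By (8) and Lemma B.3,
$$\mathbb E\|s_n\|^2\le Cn\,\mathbb E\big[G(\|X\|,M_m)^2\big],$$
where $M_m$ is independent of $X$. On $\{M_m<0\}$, all $m$ copies of $\xi$ are negative and $|M_m|$ is at most the modulus of the first. This event contributes $O(n2^{-m})$.

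For $0\le M<z\le r$, concavity gives $z^{\alpha_d}-M^{\alpha_d}\ge\alpha_d(z-M)r^{\alpha_d-1}$. Since $(1-\alpha_d)\gamma=(d-1)/2$, Lemma A.4 yields
$$\mathbb E\|s_n\|^2\le Cn\,\mathbb E(\zeta-\zeta^*)_+^\gamma+o(1),\qquad\zeta^*=(M_m)_+^{\alpha_d}.$$

Let $e(s)=\mathbb E[(\zeta-s)^\gamma\mid\zeta>s]$. For each $\delta>0$ and all large $s$, iterating (2) gives $\mathbb P(\zeta>s+j\delta)\le2^{-j}\mathbb P(\zeta>s)$ for all $j\ge1$. Hence $e$ is bounded on $[0,\infty)$ and tends to zero at infinity. Let $\zeta_{(2)}$ be the second largest of $m+1$ copies of $\zeta$, which tends to infinity in probability. By exchangeability,
$$(m+1)\,\mathbb E(\zeta-\zeta^*)_+^\gamma=(m+1)\,\mathbb E\big[e(\zeta^*)\mathbf 1_{\zeta>\zeta^*}\big]\le\mathbb Ee(\zeta_{(2)})\longrightarrow0.$$

**Sufficiency, Step 2: Return to $\bar f_n$.** Let $y_n=\inf\{s:\mathbb P(\zeta>s)\le1/n\}$, which tends to infinity. By (2), for all large $s$ and all $y\ge0$,
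$$\mathbb P(\zeta>s+y)\le e^{1-y}\,\mathbb P(\zeta>s).$$
Also $\mathbb P(\|X\|>z)\le2d\,\bar F(z/\sqrt d)$. Put $z=(y_n/2)^{1/\alpha_d}$. Taking $s=y_n$, then $s$ fixed, then $s=y_n/2$, we obtain respectively
$$\|R_n\|_{L^4}\le Cy_n^{1/\alpha_d},\qquad\mathbb P(\|X\|>z)\le Ce^{-cy_n},\qquad n\bar F(z)\ge ce^{y_n/2}.$$
The last bound uses $\mathbb P(\zeta>y_n-1)>1/n$. Since $\mathbb ER_n^2=o(n)$, Lemma B.1 gives $\mathbb E\|\bar f_n-s_n\|^2\to0$. ∎

### B.6 Proof of Theorem 5.3

As $\sigma_n\le\|R_n\|_{L^2}$, it suffices to treat large $n$. Set
$$b=(\ln n)^{1/\alpha},\qquad a=b^{1-\alpha},\qquad\bar b=5^{1/\alpha}b,\qquad\text{so that}\quad r_n^2=a^\gamma b^{-(d-1)/2}.$$

**Step 1: Tail estimates.** Polar coordinates give $\bar F(z)\asymp\int_z^\infty(1-z/r)^{(d-1)/2}r^{d-1}e^{-r^\alpha}dr$. With the substitution $r^\alpha=z^\alpha+v$, we obtain for $z\ge1$
$$\mathbb P(\|X\|>z)\asymp z^{d-\alpha}e^{-z^\alpha},\qquad\bar F(z)\asymp z^{-\alpha(d-1)/2}\,\mathbb P(\|X\|>z).\tag{9}$$
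In particular, every fixed moment of $R_n$ is $n^{o(1)}$. Lemma B.1 with $z=b/2$ gives $\mathbb E\|\bar f_n-s_n\|^2\le Cn^{-c}$, uniformly in $\lambda$. It therefore suffices to estimate $s_n$.

Integrating (9) gives $\mathbb E(\xi-z)_+^\gamma\le Cz^{(1-\alpha)\gamma}\bar F(z)$ for $z\ge1$. Outside an event of probability $O(n^{-3})$, the maximum $M_m$ lies in $[b/2,\bar b]$. Using Cauchy–Schwarz on that event,
$$n\,\mathbb E(\xi-M_m)_+^\gamma\le Ca^\gamma\,n\,\mathbb P(\xi>M_m)+n^{-1/2+o(1)}\le Ca^\gamma.\tag{10}$$

**Step 2: Upper bound, main term.** Let $\rho_0=(\ln n)/(4\bar b)$, which is of order $1/a$, and let $\mathcal T=\{t:\rho\ge\rho_0\}$. The logistic law satisfies
$$\mathbb E(y-\chi)_+^\gamma\le C\big(y_+^\gamma+\min\{1,e^y\}\big).$$
Apply this with $y=\rho(\xi-\ell_m(t))$, and note that $\ell_m(t)\ge\max_{j\le m}\langle u,X_j\rangle$. By (10) and Lemma A.5, for $t\in\mathcal T$,
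$$n\,\mathbb E(\xi-\Lambda_t)_+^\gamma\le C(a^\gamma+\rho^{-\gamma})\le Ca^\gamma.$$
For $\lambda=\infty$ this is just (10). Lemmas B.3 and A.4 now give
$$n\,\mathbb E\Big[\mathbf 1_{\|X_n\|>b/2}\Big(\int_{\mathcal T}\Delta\,d\pi'\Big)^2\Big]\le Cb^{-(d-1)/2}a^\gamma=Cr_n^2.$$

**Step 3: Upper bound, remainder.** Fix $t$, and let $I_t$ be the indicator that $t\notin\mathcal T$ or $\|X_n\|\le b/2$. Put $c_0=(1-2^{-\alpha})/2$. Let $E$ be the event on which:

- $\|X_n\|\le\bar b$;
- at least $n/4$ indices $j<n$ satisfy $\langle u,X_j\rangle\ge0$;
- at least $n^{c_0}$ indices $j<n$ satisfy $\langle u,X_j\rangle>b/2$.

By (9) and Chernoff's bound, $\mathbb P(E^c)=O(n^{-3})$.

For finite $\lambda$, let $P$ be the weight of $X_n$ for the score vector $t$. Then $\mathbb EP=1/n$ and $\Delta(t)=-\rho^{-1}\ln(1-P)$. On $E$, we have $P\le4n^{-3/4}$ if $t\notin\mathcal T$, and $P\le n^{-c_0}$ if $\|X_n\|\le b/2$. Hence, on $E$,
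$$I_t\,\Delta(t)^2\le C\rho^{-2}n^{-c_0}P.$$
For hardmax, $I_t\Delta(t)=0$ on $E$. On $E^c$ we use $\Delta(t)\le\rho^{-1}+2R_n$ and Cauchy–Schwarz. Altogether,
$$n\,\mathbb E[I_t\Delta(t)^2]\le Cn^{-c}(1+\rho^{-2}).$$
Since $\int\|t\|^{-1}d\pi'<\infty$, Minkowski's inequality gives
$$n\,\mathbb E\Big(\int I_t\,\Delta(t)\,\pi'(dt)\Big)^2\le Cn^{-c}(1+\lambda^{-2}).$$
Together with Step 2 and (8), this proves statement 1.

**Step 4: Lower bound.** Define $z_n$ by $\bar F(z_n)=1/n$. By (9), $z_n\sim b$. We first show that, for large $n$,
$$\mathbb P\big(\ell_{n-1}(t)\le z_n+a\big)\ge1/4\qquad\text{whenever }1\le\|t\|\le2.\tag{11}$$
With probability at least $1/e$, all $n-1$ projections $\langle u,X_j\rangle$ are at most $z_n$. This proves (11) for hardmax.

If $\lambda<\infty$ and $\alpha<1$, then $a\to\infty$ and $\rho\ge\lambda$. We have
$$n\,\mathbb E\big[e^{\rho(\xi-z_n)}\mathbf 1_{\xi\le z_n}\big]\le\int_0^\infty\lambda e^{-\lambda y}\,n\bar F(z_n-y)\,dy\le C.$$
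Indeed, (9) gives $n\bar F(z_n-y)\le Ce^{Cy/a}$ for $y\le z_n/2$, and the remaining range contributes at most $ne^{-\lambda z_n/2}=o(1)$. By Markov's inequality, the event that all projections are at most $z_n$ while $\ell_{n-1}(t)>z_n+a$ has probability at most $Ce^{-\lambda a}=o(1)$. This proves (11).

Now let $g(x)=\mathbb E[AA^\top s_n\mid X_n=x]$ and $v=x/\|x\|$. Use Lemma B.2 and $\mathbb Es_{n-1}=0$, and pair $t$ with $-t$:
$$\langle v,g(x)\rangle=\int_{\langle u,v\rangle>0}\langle u,v\rangle\;\mathbb E\int_{-\langle u,x\rangle}^{\langle u,x\rangle}\varphi_\rho'\big(y-\ell_{n-1}(t)\big)\,dy\;\pi(dt).$$
The integrand is nonnegative, and $\varphi_\rho'\ge1/2$ on $(0,\infty)$.

Suppose $\|x\|\ge z_n+3a$. Keep only those $t$ with $1\le\|t\|\le2$ and $\langle u,v\rangle\ge(z_n+2a)/(z_n+3a)$. This set has $\pi$-measure at least $c(a/b)^{(d-1)/2}$. On it, $\langle u,x\rangle\ge z_n+2a$, so the expectation is at least $a/8$ by (11). Therefore
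$$\|g(x)\|\ge c\,a\,(a/b)^{(d-1)/2}.$$
By (9), $n\,\mathbb P(\|X\|\ge z_n+3a)\ge c(b/a)^{(d-1)/2}$. The lower bound in Theorem A.1 gives
$$\mathbb E\|s_n\|^2\ge cn\,\mathbb E\|g(X)\|^2\ge c\,a^2(a/b)^{(d-1)/2}=c\,r_n^2,$$
which proves statement 2.

Finally, $r_n\to0$ exactly when $\alpha>\alpha_d$. For $d\ge2$ we have $\alpha_d<1$, so statement 2 covers every $\alpha\le\alpha_d$ at every temperature. The stated equivalence follows. ∎
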